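\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AuD}{\overline{\Delta}_{\mathrm D}}

\begin{document}

\title{Age upon Decisions in M/G/1 Systems:\\ A Short Proof via the First Fresh Update}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a monitor that receives updates through a stable first-come-first-served (FCFS) queue with Poisson arrivals and i.i.d.\ service times. The monitor makes decisions at i.i.d.\ intervals, independently of the queue. For Poisson decisions, Bao, Dong, Chen, Fan, and Letaief gave the average age upon decisions (AuD) in closed form. We prove their formula in a few lines, by showing that the stationary age is distributed as $\max\{V,X\}+S$, where the workload $V$, the inter-arrival time $X$, and the service time $S$ are independent. For this model we show that 1) the formula holds almost surely for every service distribution, and its proof needs no area decomposition, cross moment, or derivative of a transform; 2) at a fixed mean service time, deterministic service is the unique minimizer of the average AuD, and uniform service is strictly better than exponential service; 3) periodic and Poisson decisions give exactly the same average AuD at every decision rate.
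\end{abstract}

\section{Introduction}
In many Internet of Things (IoT) applications, a monitor acts on the latest measurement that a remote sensor has delivered. The quality of the action depends on how old that measurement is. The age of information (AoI) records this age at every instant \cite{Kaul}. The age upon decisions (AuD) records it at the instants when the monitor acts \cite{Dong18}.

\subsection{Motivation}
The main theorem of Bao \emph{et al.} \cite[Theorem 1]{Bao} concerns an FCFS queue with Poisson arrivals of rate $\lambda$, service time $S$ of mean $1/\mu$, and load $\rho=\lambda/\mu<1$. It states, in an equivalent form, that the average AuD under Poisson decisions is
\[
\frac1\mu+\frac{\lambda\E[S^2]}{2(1-\rho)}+\frac{1-\rho}{\lambda\,\E[e^{-\lambda S}]}.
\]
The first two terms add up to the mean system time. The third has no evident meaning in the usual derivations, where it comes out of a calculation with correlated variables or transforms. It also complicates the comparison of service distributions, because it decreases with the variability of $S$ while the second term increases. We look for a proof that explains this term and makes the comparison easy.

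\subsection{Main Contributions}
All results assume Poisson arrivals, i.i.d.\ service times, FCFS service, $\rho<1$, and i.i.d.\ inter-decision times independent of the queue.
\begin{itemize}
\item We prove the formula by following one update, the first one generated after a fixed instant (Theorem~\ref{th:main}). The third term is the mean time for which the server, having cleared its backlog, waits for this update. The proof uses two textbook facts about the workload and the ergodic theorem. We prove the two facts as well.
\item We deduce from Jensen's inequality that a mean-preserving spread of a square-integrable service time strictly increases the average AuD (Theorem~\ref{th:order}). This includes the ordering of deterministic, uniform, and exponential service in \cite[Theorem 2]{Bao}.
\item The same proof gives the exact average AuD under periodic decisions (Corollary~\ref{cor:periodic}), which \cite{Bao} treats by approximation.
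\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:random} proves the formula and compares service processes. Section~\ref{sec:periodic} treats periodic decisions, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\subsection{Related Works}
Under Poisson decisions the average AuD equals the average AoI \cite{Dong19}, and the latter was found for the M/G/1 queue by Inoue, Masuyama, Takine, and Tanaka \cite{Inoue}. They first prove a general relation between the laws of the age, the peak age, and the delay. They then insert the Pollaczek--Khinchine transform and differentiate the resulting transform of the age. Talak, Karaman, and Modiano \cite{Talak} give a simpler derivation that avoids the age distribution. Their FCFS analysis starts from the area formula of \cite{Kaul}, which contains the cross moment of an inter-arrival time and the next system time. The proof in \cite{Bao} starts from an analogous formula for inter-departure times \cite{Dong19}. It evaluates three moments by cases, and needs the transform of the system time and its derivative. Our proof uses neither the general relation nor an area formula, and it takes the mean of a function of three independent variables.

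The idea of following the first fresh update is not ours. Champati, Al-Zubaidy, and Gross \cite{Champati} use it to study age violation probabilities under periodic arrivals. Dadlani \emph{et al.} \cite[Eq.~(12)]{Dadlani} observe that the stationary age is distributed as the time until the first fresh departure. They evaluate this time by matrix methods for an M/M/$c$ queue with failures. Nor is the law of the M/G/1 age new: its transform is in \cite{Inoue}, together with a maximum formula for the peak age, and a related decomposition is read off from a transform in \cite[Remark~4]{Mandjes}. Our contribution is the short route from the first fresh update to the closed form, together with its consequences for service and decision scheduling. The convexity argument for Theorem~\ref{th:order} adapts the classical one for waiting times \cite{MS}.

\section{System Model}\label{sec:model}
Updates are generated at the points $t_k$ of a Poisson process of rate $\lambda$ and join a single-server FCFS queue with unlimited buffer. Their service times are i.i.d.\ copies of $S\ge0$, with $\E[S]=1/\mu$ and $\rho=\lambda/\mu<1$. We write $G_{\mathrm S}(s)=\E[e^{sS}]$ for $s\le0$. Update $k$ reaches the monitor at time $t_k'$.

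Decisions are made at the epochs $\tau_j=Z_1+\dots+Z_j$, where the $Z_j$ are positive and i.i.d.\ with mean $1/\nu$. Arrivals, service times, and decisions are mutually independent. As in \cite{Bao}, this is called an M/G/1/G system. The last letter is M for exponential $Z_j$ and D for constant $Z_j$.

\begin{definition}[Age upon decisions \cite{Dong18}]
The age at time $t$ is $\Delta(t)=t-\sup\{t_k:t_k'\le t\}$. The AuD of decision $j$ is $\Delta(\tau_j)$, and the average AuD is
\begin{equation}\label{eq:def}
\AuD=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\Delta(\tau_j).
\end{equation}
\end{definition}

We work with the usual stationary version of the queue \cite{Loynes}, in which arrivals occur on the whole real line. Proposition~\ref{pr:erg} below shows that this does not affect \eqref{eq:def}. Let $C(I)$ be the total service time of the updates generated in an interval $I$. The workload and the reception times are
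\begin{equation}\label{eq:work}
V(t)=\sup_{u\le t}\bigl\{C([u,t])-(t-u)\bigr\},\qquad t_k'=t_k+V(t_k).
\end{equation}
Looking backward from time $0$, let $\hat X_1$ be the time since the last arrival, let $\hat X_2,\hat X_3,\dots$ be the preceding gaps, and let $\hat S_1,\hat S_2,\dots$ be the corresponding service times. These variables are independent, each $\hat X_i$ is exponential with rate $\lambda$, and
\begin{equation}\label{eq:sup}
V:=V(0)=\sup_{n\ge0}\sum_{i=1}^n(\hat S_i-\hat X_i).
\end{equation}
Since $\rho<1$, the strong law of large numbers shows that $V$ is almost surely finite. Separating the term $i=1$ gives Lindley's equation
\begin{equation}\label{eq:lindley}
V\overset{\mathrm d}{=}(V+S-X)^+ .
\end{equation}
Here and below, $V$, $S$, and $X$ are independent, $X$ is exponential with rate $\lambda$, and $y^+=\max\{y,0\}$.

\section{Average AuD With Random Decisions}\label{sec:random}

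\subsection{Average AuD of M/G/1/G Systems}
We need two standard preliminaries. The first gives the idle probability and the Pollaczek--Khinchine mean \cite{Asmussen}. The second turns the sample average into an expectation.

\begin{proposition}\label{pr:work}
We have $\Pr\{V=0\}=1-\rho$ and $\E[V]=\dfrac{\lambda\E[S^2]}{2(1-\rho)}\in(0,\infty]$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:work}.
\end{IEEEproof}

\begin{proposition}\label{pr:erg}
In the stationary system, the limit \eqref{eq:def} exists almost surely and equals $\E[\Delta(0)]$. The limit is the same if the system is started at time $0$ with any finite backlog and age.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:erg}.
\end{IEEEproof}

\begin{theorem}\label{th:main}
In an FCFS M/G/1/G system with $\rho<1$, and in particular in an M/G/1/M system, almost surely
\begin{equation}\label{eq:main}
\AuD=\frac1\mu+\frac{\lambda\E[S^2]}{2(1-\rho)}+\frac{1-\rho}{\lambda G_{\mathrm S}(-\lambda)}.
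\end{equation}
Both sides are infinite when $\E[S^2]=\infty$.
\end{theorem}

\begin{IEEEproof}
Consider the first update generated after time $0$. Its generation time $X$ and service time $S$ are independent of each other and of the backlog $V=V(0)$. Its service begins once it has arrived and the backlog is cleared, so it is received at time
\[
D=\max\{V,X\}+S=V+(X-V)^++S .
\]
For $x>0$, the event $\{\Delta(x)<x\}$ says that some update generated after time $0$ has been received by time $x$. Under FCFS this is the event $\{D\le x\}$. By stationarity,
\begin{equation}\label{eq:law}
\Pr\{\Delta(0)\ge x\}=\Pr\{\Delta(x)\ge x\}=\Pr\{D>x\},
\end{equation}
so $\Delta(0)$ has the law of $D$. Since $\E[(X-v)^+]=e^{-\lambda v}/\lambda$ for $v\ge0$, Proposition~\ref{pr:erg} gives
\begin{equation}\label{eq:mean}
\AuD=\E[D]=\frac1\mu+\E[V]+\frac1\lambda\,\E[e^{-\lambda V}].
\end{equation}
Proposition~\ref{pr:work} supplies $\E[V]$. Together with \eqref{eq:lindley}, it also gives
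\begin{equation}\label{eq:idle}
1-\rho=\Pr\{V=0\}=\Pr\{X\ge V+S\}=\E[e^{-\lambda V}]\,G_{\mathrm S}(-\lambda).
\end{equation}
Substituting both into \eqref{eq:mean} yields \eqref{eq:main}.
\end{IEEEproof}

To recover the expression in \cite[Theorem 1]{Bao}, put
\[
\omega=\frac{(1-\rho)(G_{\mathrm S}(-\lambda)-1)}{\lambda G_{\mathrm S}(-\lambda)}.
\]
The first and third terms of \eqref{eq:main} add up to $1/\lambda-\omega$. Hence
\[
\AuD=\frac{\lambda^2\E[S^2]+2(1-\rho)(1-\lambda\omega)}{2\lambda(1-\rho)} .
\]

In \cite{Bao}, $\omega$ is also identified with $G_{\mathrm T}'(-\lambda)$, where $G_{\mathrm T}(s)=\E[e^{sT}]$ and $T\overset{\mathrm d}{=}V+S$ is the stationary system time. Our proof does not use this identity, which holds with the opposite sign. Indeed, \eqref{eq:lindley} and \eqref{eq:idle} give
\[
\frac{1-\rho}{G_{\mathrm S}(-\lambda)}=\E[e^{-\lambda(T-X)^+}]=\E[(1+\lambda T)e^{-\lambda T}]=1-\rho+\lambda G_{\mathrm T}'(-\lambda),
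\]
so $\omega=-G_{\mathrm T}'(-\lambda)$. The closed form for $\omega$ and the average AuD in \cite{Bao} are unaffected.

\subsection{Average AuD under Different Service Processes}
Let D, U, and M in the second position denote service times that are constant, uniform on $(0,2/\mu)$, and exponential, each with mean $1/\mu$.

\begin{corollary}\label{cor:three}
For $\rho<1$,
\begin{align*}
\lambda\AuD^{\,\mathrm{M/D/1/G}}&=\rho+\frac{\rho^2}{2(1-\rho)}+(1-\rho)e^{\rho},\\
\lambda\AuD^{\,\mathrm{M/U/1/G}}&=\rho+\frac{2\rho^2}{3(1-\rho)}+\frac{2\rho(1-\rho)}{1-e^{-2\rho}},\\
\lambda\AuD^{\,\mathrm{M/M/1/G}}&=\rho+\frac{\rho^2}{1-\rho}+1-\rho^2 .
\end{align*}
\end{corollary}
\begin{IEEEproof}
In the three cases, $\mu^2\E[S^2]$ equals $1$, $4/3$, and $2$, and $G_{\mathrm S}(-\lambda)$ equals $e^{-\rho}$, $(1-e^{-2\rho})/(2\rho)$, and $1/(1+\rho)$. Substitute these into \eqref{eq:main}.
\end{IEEEproof}

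These expressions agree with \cite[Corollary 1]{Bao}. They cannot be ordered term by term, since the second term increases from one line to the next while the third decreases. The argument in \cite[Appendix C]{Bao} orders $\E[S^2]$ and $G_{\mathrm S}(-\lambda)$ separately, but does not weigh the two effects against each other. Equation \eqref{eq:mean} avoids the problem, because it combines both terms into the mean of one increasing convex function of $V$.

\begin{theorem}\label{th:order}
Let $\rho<1$. Let $S$ and $S'$ be nonnegative random variables on a common probability space, with $\E[S]=1/\mu$, $\E[S^2]<\infty$, $\E[S'\mid S]=S$, and $\Pr\{S'\ne S\}>0$. At the same arrival rate, the average AuD is strictly larger for service time $S'$ than for service time $S$. In particular, deterministic service is the unique minimizer among all service distributions with mean $1/\mu$, and
\[
\AuD^{\,\mathrm{M/D/1/G}}<\AuD^{\,\mathrm{M/U/1/G}}<\AuD^{\,\mathrm{M/M/1/G}}.
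\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:order}.
\end{IEEEproof}

The competition between the two terms led \cite[Sec.~III-B]{Talak} to suggest that deterministic service might not minimize the average age of the FCFS M/G/1 queue at low load. Theorem~\ref{th:order} shows that it does so at every load $\rho<1$.

\section{Average AuD With Deterministic Decisions}\label{sec:periodic}
The distribution of $Z_j$ does not appear in \eqref{eq:main}, so periodic decisions need no separate calculation.

\begin{corollary}\label{cor:periodic}
For Poisson arrivals with $\rho<1$, every service distribution, and every decision rate $\nu>0$,
\[
\AuD^{\,\mathrm{M/G/1/D}}=\AuD^{\,\mathrm{M/G/1/M}}\quad\text{almost surely}.
\]
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{th:main} with $Z_j=1/\nu$ and with exponential $Z_j$.
\end{IEEEproof}

Section IV of \cite{Bao} studies these systems for $\nu$ an integer multiple of $\mu$, using approximations for the position of the decision epochs. It reports a penalty for periodic decisions and, at low decision rates, a reversal of the order of uniform and exponential service. By Corollary~\ref{cor:periodic} and Theorem~\ref{th:order}, neither occurs in the exact model. For example, take $\lambda=0.75$ and $\mu=1.5$. To four decimals, Corollary~\ref{cor:three} gives $2.0991$, $2.1658$, and $2.3333$ for deterministic, uniform, and exponential service, at every $\nu$. The values listed for periodic decisions with $\nu=15$ in \cite[Table I]{Bao} are $2.0993$, $2.2640$, and $2.3337$.

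\section{Conclusion}\label{sec:conclusion}
In a stable FCFS M/G/1 queue, the stationary age is distributed as the time $\max\{V,X\}+S$ needed to deliver the first fresh update. Taking its mean gives the average AuD, and its convexity in $V$ orders the service processes. For decisions made at i.i.d.\ intervals independently of the queue, the average AuD does not depend on the law of those intervals. We have not treated non-Poisson arrivals, decisions that react to receptions, or the missing probability studied in \cite{Bao}.

\appendices

\section{Proof of Proposition~\ref{pr:work}}\label{app:work}
We use the classical level-crossing identity, which we derive from \eqref{eq:lindley}. Put $T=V+S$. Given $T$, the density of $T-X$ at $x$ is
\[
\lambda e^{-\lambda(T-x)}\mathbf 1\{x<T\}=\lambda\Pr\{T-X\le x<T\mid T\}.
\]
By \eqref{eq:lindley}, the laws of $V$ and $T-X$ agree on $(0,\infty)$. So on this half-line $V$ has the density
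\[
\lambda\bigl(\Pr\{T>x\}-\Pr\{V>x\}\bigr)=\lambda\Pr\{V\le x<V+S\}.
\]
By Tonelli's theorem, for every measurable $h\ge0$,
\[
\E\bigl[h(V)\mathbf 1\{V>0\}\bigr]=\lambda\,\E\Bigl[\int_0^S h(V+u)\,du\Bigr].
\]
Taking $h=1$ gives $\Pr\{V>0\}=\rho$. Taking $h(x)=x$ gives
\begin{equation}\label{eq:pk}
\E[V]=\rho\,\E[V]+\tfrac{\lambda}{2}\E[S^2].
\end{equation}
If $\E[S^2]=\infty$, this shows that $\E[V]=\infty$. Otherwise take $h(x)=\min\{x,c\}$ with $c>0$. Since $h(V+u)\le h(V)+u$, we get $(1-\rho)\E[\min\{V,c\}]\le\frac\lambda2\E[S^2]$. Letting $c\to\infty$ shows that $\E[V]$ is finite, so \eqref{eq:pk} can be solved for it.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:erg}}\label{app:erg}
We use Birkhoff's ergodic theorem \cite[Ch.~6]{Durrett} in the following form. If $(B_j)_{j\in\mathbb Z}$ is i.i.d.\ and $F\ge0$ is measurable, then almost surely
\[
\frac1n\sum_{j=1}^nF(B_j,B_{j-1},\dots)\longrightarrow\E[F(B_0,B_{-1},\dots)].
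\]
The case of an infinite expectation follows from the integrable case by truncating $F$.

Extend the decision epochs to all $j\in\mathbb Z$, with $\tau_0=0$ and i.i.d.\ gaps $Z_j=\tau_j-\tau_{j-1}$. Let $B_j$ record $Z_j$, the arrival times in $(\tau_{j-1},\tau_j]$ measured from $\tau_{j-1}$, and their service times. Given all the gaps, the blocks are independent and the law of $B_j$ depends only on $Z_j$, because the input is Poisson and independent of the decisions. Hence the $B_j$ are i.i.d. By \eqref{eq:work}, $\Delta(\tau_j)$ is a fixed nonnegative function of $(B_j,B_{j-1},\dots)$. The ergodic theorem now gives $\AuD=\E[\Delta(0)]$.

If the system starts at time $0$ with backlog $v$, its workload at time $t>0$ is
\[
\max\Bigl\{v+C((0,t])-t,\ \sup_{0<u\le t}\bigl\{C([u,t])-(t-u)\bigr\}\Bigr\}.
\]
The stationary system is the case $v=V(0)$. The first entry tends to $-\infty$ almost surely, since $\rho<1$, and the second is nonnegative. The two workloads therefore agree from some time on, and all later updates have the same reception times in both systems. Once one of these updates has been received, the ages agree too. Only finitely many terms of \eqref{eq:def} differ, so the limits coincide.\hfill$\blacksquare$

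\section{Proof of Theorem~\ref{th:order}}\label{app:order}
If $\E[S'^2]=\infty$, the claim follows from Theorem~\ref{th:main}. Otherwise $\E[S'^2]=\E[S^2]+\E[(S'-S)^2]>\E[S^2]$. By Proposition~\ref{pr:work}, the two workloads then satisfy $\E[V]<\E[V']<\infty$.

Construct $V$ and $V'$ by \eqref{eq:sup}, using the same gaps $\hat X_i$ and i.i.d.\ copies $(\hat S_i,\hat S_i')$ of $(S,S')$ that are independent of the gaps. Let $\tilde V$ be the conditional expectation of $V'$ given all the $\hat X_i$ and $\hat S_i$. For every $n$ we have $V'\ge\sum_{i=1}^n(\hat S_i'-\hat X_i)$, and hence $\tilde V\ge\sum_{i=1}^n(\hat S_i-\hat X_i)$. Thus $\tilde V\ge V$ almost surely. The inequality is strict with positive probability, because $\E[\tilde V]=\E[V']>\E[V]$.

By \eqref{eq:mean}, $\AuD=1/\mu+\E[\phi(V)]$, where $\phi(v)=v+e^{-\lambda v}/\lambda$ is convex and strictly increasing on $[0,\infty)$. The conditional Jensen inequality gives
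\[
\E[\phi(V')]\ge\E[\phi(\tilde V)]>\E[\phi(V)],
\]
which proves the first claim.

Taking $S=1/\mu$ shows that deterministic service is strictly better than every other service distribution with that mean. To compare uniform and exponential service, let $R$ be uniform on $(0,1)$, and let $\Gamma$ be independent of $R$ with density $ye^{-y}$ on $(0,\infty)$. Then $\E[\Gamma]=2$ and
\[
\Pr\{R\Gamma>x\}=\int_x^\infty(y-x)e^{-y}\,dy=e^{-x},\qquad x\ge0.
\]
So $S=2R/\mu$ is uniform, $S'=R\Gamma/\mu$ is exponential, $\E[S'\mid S]=S$, and $S'\ne S$ almost surely. The first claim applies to this pair.\hfill$\blacksquare$

\end{document}
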